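# On the worst-case number of stages of Dinitz's algorithm in unit-capacity and layered networks

Claude

*Autonomous unpublished manuscript*

**1.** We study how many stages (blocking flow computations) Dinitz's algorithm [2] can take when all arc capacities equal one. Throughout, $n$ and $p$ count the nodes and arcs, $m$ is the maximum flow value, and $C$ stands for various constants.

Karzanov [1] bounded the number of stages by $2\sqrt n$ for *simple* networks, where each inner node has at most one entering or at most one leaving arc. (For matchings, see also Hopcroft and Karp [3].) Counting arcs instead of nodes gives the familiar bound $2\sqrt p$ for all unit-capacity networks, usually credited to [1] and to Even and Tarjan [4]. Without parallel arcs, [1] gives $Cn^{2/3}$ in general, and for *layered* networks of length $\ell$ it gives
$$C\min\{\sqrt{\ell n},\ n^{2/3},\ n^2/\ell^2\}.\tag{1}$$
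(A fourth term there, $n/\sqrt\ell$, is never below this minimum.) The order $\sqrt n$ is known to be attained [4, 5], even for matchings in paths [6], and so is the order $n^{2/3}$ in unrestricted networks [4]. We know of no earlier examples matching (1) for general $\ell$, and of no earlier determination of the constant in the bound $2\sqrt p$.

We show that this constant is not 2 but $\sqrt{7/2}$. There are always fewer than $\sqrt{7p/2}$ stages, and on suitable networks every run takes $(1-o(1))\sqrt{7p/2}$ stages.

We also show that (1) has the right order for all $3\le\ell<n$. The worst case is asymptotic to $\sqrt{2(\ell-2)n}$ when $\ell=o(n^{1/3})$, and to $n^2/\ell^2$ when $\ell/n^{2/3}\to\infty$ and $\ell=o(n)$. For other $\ell$ we obtain only the order. For layered networks the worst case is also taken over the choice of blocking flows. This is unavoidable, since there a maximum flow is itself an admissible first blocking flow.

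Part 2 contains the upper bounds. Part 3 turns a sequence of cycle reversals satisfying a counting condition into a run of the algorithm. Parts 4 and 5 apply this construction. The borrowed tools are Plotkin's counting argument [7], covering graphs [8], node potentials, and the device of passing $w^2$ paths through layers of width $w$, as in the example of [4].

**2.** All flows are integral. The residual network $G(f)$ is obtained from $G$ by reversing the arcs with $f=1$. A *stage* adds to $f$ a blocking flow in the subgraph of shortest $s,t$-paths of $G(f)$. Each stage increases the distance from $s$ to $t$ [2].

A network is *layered of length $\ell$* if it has no parallel arcs and its nodes are divided into layers $0,\dots,\ell$ so that each arc goes from a layer to the next one. The first layer is $\{s\}$ and the last is $\{t\}$. We assume $\ell\ge3$ and put $h=\ell-2$. An augmenting path with $r$ reverse arcs then has length $\ell+2r$. By inequalities (2) and (5) of [1],
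$$m\le n/2,\qquad m\le n^2/h^2.\tag{2}$$

**Theorem 1.** *Let a run on a unit-capacity network have $K\ge1$ stages. Then $K<\sqrt{7p/2}$. If the network is layered, then also $K<2\sqrt{hm}\le\sqrt{2hn}$.*

*Proof.* Let $f_i$ be the flow after $i$ stages. For $i<j$, the arcs on which $f_i$ and $f_j$ differ contain $j-i$ arc-disjoint $s,t$-paths of $G(f_i)$. Each of these has at least $i+1$ arcs.

Put $Z=K+1$, and choose integers $x=3Z/7+\xi$ and $y=5Z/7+\eta$ with $|\xi|,|\eta|\le1/2$. Then $1\le x\le y\le Z$. An arc distinguishes at most two of the three pairs among $f_{x-1},f_{y-1},f_K$. Hence
$$2p\ge x(y-x)+x(Z-x)+y(Z-y)=\tfrac47Z^2-(2\xi^2-\xi\eta+\eta^2)\ge\tfrac47Z^2-1>\tfrac47K^2 .$$

The second assertion is the argument of [1] with parity taken into account. Let $i=\lfloor K/2\rfloor$. There are $K-i$ arc-disjoint augmenting paths in $G(f_i)$, each with at least $i$ reverse arcs. None of these arcs meets $s$ or $t$, and $G(f_i)$ has at most $h(m-1)$ such reverse arcs. So $(K^2-1)/4\le h(m-1)$. ∎

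**3.** Let $\Gamma_0$ be a directed multigraph with arc set $E$. For $i=1,\dots,k$, where $k\ge2$, let $Q_i$ be a simple directed cycle of $\Gamma_{i-1}$ with $\lambda_i$ arcs, and let $\Gamma_i$ result from reversing it. Arcs keep their names when reversed.

We call these data, with a set $W\subseteq E$, a *pattern with gap $\gamma$* (a positive even integer) if the following hold.

(a) Each $Q_i$ has an arc $r_i$, its *gate*, lying on none of the other cycles $Q_j$.

(b) For $j=0,\dots,k$ there is an arc $g_j$, not a gate, lying on exactly $Q_j$ and $Q_{j+1}$. Here $g_0$ lies only on $Q_1$, and $g_k$ only on $Q_k$.

(c) For $1\le i<j\le k$, at least $\lambda_i+(j-i)(\lambda_i+\gamma)$ arcs of $W$ are directed differently in $\Gamma_{i-1}$ and $\Gamma_j$.

Taking $j=i+1$ in (c) gives $\lambda_{i+1}\ge\lambda_i+\gamma$. Below, a function on arcs changes sign when the arc is reversed, and its value on a cycle is its sum along that cycle.

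**Lemma 1.** *For each $i$ there is an integer function $\delta_i$ on the arcs such that:*

1. *$\delta_i\le1$ on the arcs of $\Gamma_{i-1}$, with equality on $Q_i$;*
2. *apart from the arcs $g_j$, we have $|\delta_i|\le1$, and $\delta_i=0$ outside $W\cup Q_i$;*
3. *$\delta_i(Q_j)=0$ for $j<i$, and $\delta_i(Q_j)=\lambda_i+\gamma$ for $j>i$.*

*Proof.* In $\Gamma_{i-1}$, start with the value 1 on $W\cup Q_i$ and 0 elsewhere. Let $S_j$ be the sum over the arcs of $\Gamma_{i-1}$ that are directed oppositely in $\Gamma_j$. Then $\delta_i(Q_j)=S_j-S_{j-1}$. Also $S_{i-1}=0$, $S_i=\lambda_i$, and all $S_j\ge0$.

For $j\ne i-1,i$, the arc $g_j$ is not on $Q_i$ and occurs in the sum $S_j$ only. By (c), we can lower the values on these arcs so that $S_j=0$ for $j<i-1$ and $S_j=\lambda_i+(j-i)(\lambda_i+\gamma)$ for $j>i$. ∎

We next build a graph called the *cell*. For $z\in\mathbb Z^E$, let $Q_i(z)$ be a new copy of the path $Q_i-r_i$, with labels in $\mathbb Z^E$ on its nodes. The first node has label $z$. Traversing an arc $e$ adds the unit vector $1_e$ if $e$ is traversed in its $\Gamma_0$-direction, and subtracts $1_e$ otherwise. The *position* of a copy of $e$ is the label at the end corresponding to the tail of $e$ in $\Gamma_0$. On $Q_i(z)$ it equals $z$ plus a vector depending only on $i$ and $e$.

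Take an integer $R$ and put $\beta=R^{|E|}$. Let $Z_1=\{1,\dots,R\}^E$. Define $Z_{i+1}$ as the translate of $Z_i$ for which $g_i$ has the same positions on the paths $Q_{i+1}(z)$, $z\in Z_{i+1}$, as on the paths $Q_i(z)$, $z\in Z_i$. Form the disjoint union of all $Q_i(z)$ with $z\in Z_i$.

Whenever every cycle $Q_i$ through an arc $e$ supplies a copy of $e$ in a given position, identify these copies and their corresponding ends. Call the resulting arc *complete*, and direct it as $e$ in $\Gamma_0$. Every other copy stays directed along its own path. This is the cell.

Identified nodes have equal labels, and each $Q_i(z)$ remains a simple path. All copies of the arcs $g_j$ are complete. For a fixed pattern and $R\to\infty$, labels are $O(R)$ and only $o(\beta)$ copies are incomplete, because the cubes of positions differ by bounded shifts.

We now join cells into a *scheme*, a multigraph with arc lengths. Its further parameters are positive integers $h,u$ and $\sigma\in\{1,2\}$. We allow $\sigma=2$ only if $\Gamma_0$ is bipartite and all gates go from its left side to its right side. Put
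$$c=u\beta,\qquad D=h\gamma/\sigma,\qquad N=\lceil c/D\rceil,\qquad M=C_0hR,$$
where $C_0$ is a large integer depending only on the pattern.

Take nodes $s,t$ and cells $H_0,\dots,H_N$. Replace each arc of each cell by $u$ parallel *ordinary* arcs of length $h$, one of each of $u$ colours. For every $i$, every $z\in Z_i$ and every colour, define a *route*. It starts at $s$, follows $Q_i(z)$ in that colour in $H_0,\dots,H_N$ successively, and ends at $t$. The $N+2$ connections it needs are new arcs belonging to this route alone, called *wires*. A wire of *delay* $d$ has length $h+\sigma d$.

The routes with a given $i$ form *group $i$*. Number them $\nu=0,\dots,c-1$. Give the wire of route $\nu$ from $H_{j-1}$ to $H_j$ the delay
$$d_j(\nu)=1+\lfloor(\nu+j-1)/N\rfloor .$$
These delays lie between 1 and $D+1$, are nondecreasing in $\nu$, and sum over $j$ to $N+\nu$. Give the wires at $s$ and at $t$ the delays $iM+a$ and $iM-a$, respectively, where $a=\lfloor h\langle\delta_i,z\rangle/\sigma\rfloor$. In the scalar product, $\delta_i$ is evaluated on the arcs of $\Gamma_0$.

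The route then has length
$$h+(N+1)h\lambda_i+\sigma(N+\nu+2iM).$$
Order all $kc$ routes by $(i,\nu)$. Since $\sigma c\le Nh\gamma$, their lengths strictly increase.

**Lemma 2.** *Reverse the routes one at a time in this order. When its turn comes, each route is a shortest directed $s,t$-path of the current scheme.*

*Proof.* Let the current route $P$ have number $\nu$ in group $i$. A complete copy of $e$, in a given colour, lies on exactly one route of each group $j$ with $e\in Q_j$. So it is now directed as in $\Gamma_{i-1}$, unless a route of group $i$ has already reversed it. Every other arc lies on one route only. Hence $P$ is a directed path.

Put $\Pi_j=\sum_{j'=1}^{j}(h\lambda_i+\sigma d_{j'}(\nu))$. Give a node of $H_j$ with label $y$ the potential
$$\pi=h\langle\delta_i,y\rangle+\Pi_j .$$
We claim that along each current arc not meeting $s$ or $t$, the increment of $\pi$ is at most the length, with equality on $P$.

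On an ordinary arc the increment is $h\delta_i$, so the claim follows from Lemma 1. For copies of the $g_j$ we use the fact that they are complete.

Now take the wire from $H_{j-1}$ to $H_j$ of route $\nu'$ in group $i'$. In its original direction the increment is
$$h\bigl(\lambda_i-\delta_i(Q_{i'})+\delta_i(r_{i'})\bigr)+\sigma d_j(\nu).$$

- If $i'<i$, this is positive and the wire has been reversed.
- If $i'=i$, it equals $h+\sigma d_j(\nu)$. For $\nu'\ge\nu$ this is at most the length, with equality for $\nu'=\nu$. For $\nu'<\nu$ the wire has been reversed.
- If $i'>i$, it is at most $h\delta_i(r_{i'})+\sigma\le h+\sigma$, which is at most the length.

This proves the claim.

For an unused wire at $s$, let $\alpha$ be its length minus the potential of its head. For an unused wire at $t$, let $\omega$ be its length plus the potential of its tail. Put $\alpha_0=h+\sigma iM$ and $\omega_0=h\lambda_i+\sigma iM+\Pi_N$. A route of group $i$ has
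$$\alpha=\alpha_0-\xi,\qquad \omega=\omega_0+\xi,\qquad \xi=h\langle\delta_i,z\rangle-\sigma a\in[0,\sigma-1].$$
Later groups have $\alpha>\alpha_0$ and $\omega>\omega_0$, since the additional $\sigma M$ outweighs the other differences, which are $O(hR)$.

Thus $P$ has length $\alpha_0+\omega_0$, and every $s,t$-path has length at least $\alpha_0+\omega_0-(\sigma-1)$. This settles the case $\sigma=1$. For $\sigma=2$, the scheme is bipartite with $s,t$ on opposite sides, and all arc lengths have the parity of $h$. All $s,t$-paths therefore have lengths of the same parity, and again $P$ is shortest. ∎

**4.** To approach equality in the first bound of Theorem 1, rescale the stages to the time interval $[0,7]$. We then need a set moving in a space of measure $\frac27\cdot7^2=14$. It must change at rate $\tau$ at time $\tau$, and its states at times $x<y$ must differ in measure at least $x(y-x)$.

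Define continuous functions $a,b$ on $[0,6]$ by $a(0)=0$, $b(0)=17/2$ and
$$b'(\tau)=\begin{cases}\tau,&0<\tau<2,\\2,&2<\tau<4,\\1,&4<\tau<6,\end{cases}\qquad a'(\tau)=\tau-b'(\tau).$$
Both are nondecreasing, with $a(6)=10$ and $b(6)=33/2$. Their difference $v=b-a$ equals $17/2+\tau^2/2$ on $[0,2]$, and
$$v(\tau)=\tau(7-\tau)+\tfrac12\min\{(\tau-3)^2,(\tau-5)^2\}\quad\text{on }[2,6].\tag{3}$$
On all of $[0,6]$ we have $13/2\le v\le25/2$ and $v(\tau)\ge\tau(7-\tau)$.

In the space $(\mathbb R/14\mathbb Z)\times[0,1)$, put
$$\Omega(\tau)=\begin{cases}[a(\tau),b(\tau))\times[0,1),&0\le\tau\le6,\\ [10,\tfrac{33}2)\times[\tfrac{\tau^2-36}{13},1),&6\le\tau\le7.\end{cases}$$
A point *switches* when it enters or leaves $\Omega$. Each point switches at most three times, and the total rate of switching at time $\tau$ is $\tau$. Let $\rho(x,y)$ be the measure of the symmetric difference of $\Omega(x)$ and $\Omega(y)$.

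**Lemma 3.** *For $0\le x\le y\le7$ we have $\rho(x,y)\ge x(y-x)$.*

*Proof.* Put $T=x(y-x)$ and $\varphi=(y^2-x^2)/2=T+(y-x)^2/2$.

First let $y\le6$. Of the translates of $[a(x),b(x))$ by multiples of 14, only those by 0 and 14 can meet $[a(y),b(y))$. Therefore
$$\rho(x,y)\ge v(x)+v(y)-2\bigl(b(x)-a(y)\bigr)^+-2\bigl(b(y)-a(x)-14\bigr)^+ .$$
The right side is the least of the four numbers
$$\varphi,\qquad 28-\varphi,\qquad v(x)+v(y),\qquad 28-v(x)-v(y).$$
The first exceeds $T$ by $(y-x)^2/2$. The second exceeds $T$ by at least $28-18-9=1$, and the third by at least $13/2$. For $x\ge2$, formula (3) gives
$$28-v(x)-v(y)-T\ge(x-3)^2+\tfrac12(x-y+2)^2.\tag{4}$$
For $x\le\min\{2,y\}$, the left side of (4) decreases in $x$. So the case $x<2$ reduces to $x=2$ or to the trivial case $x=y$. This proves the lemma for $y\le6$.

For $y=6$ the right side of (4) is at least $1/3$. Hence the same estimates give
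$$\rho(x,6)\ge x(6-x)+\tfrac13\ge x\bigl(\tfrac{85}{14}-x\bigr)\qquad(x\le9/2).\tag{5}$$

Now let $y>6$. If $x\ge6$, then $\rho(x,y)=\varphi\ge T$. Otherwise, with $\theta=(y^2-36)/13$,
$$\rho(x,y)=(1-\theta)\rho(x,6)+\theta v(x).$$
For $x\le9/2$, inequality (5) and $v(x)\ge x(7-x)$ give
$$\rho(x,y)\ge x\bigl((y^2+49)/14-x\bigr)\ge T.$$
For $9/2<x<6$ we have $b(x)>a(6)$ and $b(6)<a(x)+14$, so $\rho(x,6)=(36-x^2)/2$. By (3), it follows that $\rho(x,y)=\varphi-2\theta(6-x)$. Since $\theta\le y-6$, this is at least $\varphi-(y-x)^2/2=T$. ∎

**Theorem 2.** *As $p\to\infty$, there are unit-capacity networks with at most $p$ arcs, none parallel, on which every run has $(1-o(1))\sqrt{7p/2}$ stages.*

*Proof.* We first turn the moving set into a pattern. Fix $\varepsilon>0$. Choose $\eta>0$ so that the points with two switches at most $\eta$ apart have measure at most $\varepsilon$. Replace each such point by separate points, one for each of its switches. Also add new points that switch once, at rate $\varepsilon\tau$. The total measure is now at most $14+27\varepsilon$.

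Let $\rho'(x,y)$ be the measure of the points that switch an odd number of times in $(x,y]$. Splitting a point cannot decrease this quantity, so Lemma 3 gives
$$\rho'(x,y)\ge(1+\varepsilon)x(y-x)+\varepsilon(y-x)^2/2.\tag{6}$$
If $y-x\le\eta$, no point switches twice in $(x,y]$, and then $\rho'(x,y)=(1+\varepsilon)(y^2-x^2)/2$.

Take $k\ge1/\varepsilon$ so large that $\Delta=7/k$ satisfies $3(1+\varepsilon)\Delta\le\varepsilon\eta$. Put $\mu=(1+\varepsilon)\Delta^2$. For $x=(i-1)\Delta$ and $y=j\Delta$ with $j\ge i$, we have
$$\rho'(x,y)\ge\mu\bigl(i-\tfrac12+(j-i)(i+\tfrac12)\bigr),\tag{7}$$
with equality if $j=i$. For $y-x\le\eta$ this follows from the exact formula. For $y-x>\eta$ it follows from (6), because the right side of (7) is at most $(1+\varepsilon)(y-x)(x+3\Delta/2)$.

For each nonempty $I\subseteq\{1,\dots,k\}$, let $m_I$ be the measure of the points that switch in exactly the intervals $((i-1)\Delta,i\Delta]$ with $i\in I$. Given a large $L$, take disjoint directed paths, called *segments*, one with $\lfloor Lm_I\rfloor+1$ arcs for each $I$. Their arcs form $W$. Add further disjoint arcs $g_0,\dots,g_k$.

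Let $Q_i$ traverse $g_{i-1}$, $g_i$ and all segments with $i\in I$, each in its current direction. Join these pieces into a cycle by new arcs, called *connectors*, and make one of them the gate.

As $L\to\infty$ with $k$ fixed, $\lambda_i=L\mu(i-\frac12)+O(1)$ and $|E|\le L(14+27\varepsilon)+O(1)$. By (7), condition (c) holds with an even $\gamma=L\mu-O(1)$. Since $\mu k^2=49(1+\varepsilon)$, we can fix $L$ so that
$$|E|+k(\gamma+2)\le(\tfrac27+2\varepsilon)\gamma k^2.\tag{8}$$

Build the scheme with $h=u=\sigma=1$, and subdivide the wires into unit arcs. There are $K=kc$ routes, where $c=R^{|E|}$. As $R\to\infty$, the cells contribute at most $(N+1)(|E|+o(1))c$ arcs. The wires between cells contribute at most $kcN(\gamma+2)$, and those at $s,t$ contribute $O(cR)=o(c^2)$. By (8), the total is at most
$$(\tfrac27+2\varepsilon+o(1))K^2.$$

Copies of a segment are identified entirely or not at all. Hence a node of a cell meets at most one copy of each arc of $\Gamma_0$. Copies of different arcs change labels differently, so the network has no parallel arcs.

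Finally, each route is the *only* shortest path at its turn. By the proof of Lemma 2, a shortest path begins and ends with wires of the current group $i$. In between, it uses only arcs whose increment equals their length. An arc of the pattern that meets $Q_i$ but is not on it is a connector, and has $\delta_i=0$. So its copies cannot be used. Nor can reversed arcs of group $i$, or wires between cells belonging to other groups, whose gates also have $\delta_i=0$.

The path must therefore follow the route on whose wire it started, and the current route is the shortest of these. Thus every run has exactly $K$ stages. Consecutive values of $kR^{|E|}$ have ratio tending to 1, and $\varepsilon$ is arbitrary, so the theorem follows. ∎

**5.** We turn to layered networks, where nodes are saved by the following operation. Suppose we have copies of a layered graph, indexed by distinct pairs $(\kappa_1,\kappa_2)\in\{1,\dots,w\}^2$. To *compress* them in an even layer, identify corresponding nodes with the same $\kappa_1$. In an odd layer, use $\kappa_2$ instead. At most $w$ copies of a node remain. No parallel arcs arise, because the two ends of an arc together determine its pair.

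**Lemma 4.** *For each $\varepsilon>0$ there is $C$ with the following property. For all integers $h,K\ge1$, some layered unit-capacity network of length $h+2$ has a run with more than $K$ stages, at most $C(K+h)K$ arcs, and at most*
$$(\tfrac12+\varepsilon)K^2/h+C(K+h)\sqrt K$$
*nodes.*

*Proof.* We start with a bipartite pattern. Take large integers $k,L$ and put $q=L\lceil(k+2)^2/4\rceil$. The left nodes are the residues modulo $q$, together with $x_1,\dots,x_k$ and $y_0,\dots,y_k$. Let $q'=q+2k+1$ be their number. Take $q'$ right nodes and a perfect matching directed leftwards.

Let $I_1,\dots,I_k$ be consecutive cyclic intervals of residues, with $|I_i|=Li$. At step $i$, order the set $I_i\cup\{x_i,y_{i-1},y_i\}$ cyclically. From each member draw a new arc to the current partner of the next member. These arcs and the matching arcs of the members form $Q_i$. After $Q_i$ is reversed, the leftward arcs again form a perfect matching. All new arcs are included in $\Gamma_0$, directed rightwards.

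Let $r_i$ be the new arc at $x_i$, and $g_i$ the new arc of $Q_i$ at $y_i$. Let $g_0$ be the initial matching arc at $y_0$, and let $W=E$. We have $\lambda_i=2Li+6$. Each member of $I_i\cup\dots\cup I_j$ has different matching arcs in $\Gamma_{i-1}$ and $\Gamma_j$. So these graphs differ on at least
$$2\min\{q,\ L(i+\dots+j)\}\ge2L\bigl(i+(j-i)(i+1)\bigr)$$
arcs. Thus (c) holds with $\gamma=2L-12$. Fix $k,L$ so large that
$$4(q'+1)+2k(\gamma+2)\le(\tfrac12+\varepsilon)\gamma k^2.\tag{9}$$

The leftward arcs of the cell also form a perfect matching. To see this, note that each cycle through a node of the pattern uses the matching arc left there by the preceding cycle (or the initial one), and one new arc. A node of the cell therefore consists of copies from a run of consecutive cycles through that node, linked by complete arcs. The matching arc used by the first cycle of the run points leftwards. All other arcs at this node point rightwards.

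Each leftward arc is either a copy of an initial matching arc or incomplete. We may therefore fix $R$ so that the cell has at most $2(q'+1)\beta$ nodes. From now on constants depend only on $\varepsilon$.

Build the scheme with the given $h$, with $\sigma=2$, and with $u=w^2$ colours, regarded as pairs. It has $k\beta w^2$ routes. It suffices to treat $K=k\beta w^2$, since rounding up to such a number adds $O(\sqrt K)$ and only changes $C$.

We convert the scheme into a layered network with a flow $f$. For each colour, take a copy of every node other than $s,t$. Place left nodes in layer 1, with an arc from $s$, and right nodes in layer $h+1$, with an arc to $t$. Replace each ordinary arc by a path of $h$ arcs from its left end to its right end, in its own colour. If the ordinary arc points leftwards, let $f$ send one unit from $s$ to $t$ along this path. By the matching property, this saturates all arcs at $s$ and $t$ introduced so far.

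Next consider a wire of delay $d$ from a left node $x$ to a right node $y$, in its own colour. If the wire starts at $s$, let $x$ be a new node of layer 1 with an unsaturated arc from $s$. Treat wires ending at $t$ symmetrically.

Take $J$ new $s,t$-paths of length $h+2$, called *rails*, and let $f$ saturate them. We need $Jh\ge d$. For wires between cells take $J=\gamma/2+1$; for the other wires a larger constant suffices. Join the layer-1 node of each rail to the layer-$(h+1)$ node of the next rail by a new path of $h$ arcs. Join the last rail to $y$ in the same way. In the residual network this gives a path $Y$ that alternately descends and ascends, has $Jh$ reverse arcs, and ends at $y$.

Add a new ascending path from $x$ to the tail of the $d$-th reverse arc of $Y$, counted from the end. Call its last arc the *rung*. The resulting residual path from $x$ to $y$ has length $h+2d$ and represents the wire.

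A *bundle* consists of the replacements of $u$ ordinary arcs or wires that differ only in colour (and possibly in delay). Compress each bundle in layers $2,\dots,h$. On the paths leading to the rungs, nodes of the same layer count as corresponding. Distinct rungs remain nonparallel.

Suppose that, starting from $f$, we have augmented along the images of an initial sequence of routes. Take a simple augmenting path and delete its first and last arcs. Cut the rest at the copies of scheme nodes, counting the new ends of terminal wires as copies of $s$ and $t$. Each piece lies in one bundle. Discard the pieces that return to the side of the bundle from which they started.

We claim that each remaining piece is at least as long as some scheme arc of its bundle that currently points the same way.

In an ordinary bundle, the piece has at least $h$ arcs. At least one of them points in the direction of crossing, and so does the scheme arc of that colour.

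In a wire bundle crossed forwards, consider the last rung used. It is traversed forwards, so its wire is unused. Before this rung, the piece must climb to the rung's layer. After it, the piece stays in the copies of $Y$, which form a single path when colours are ignored. So the piece is at least as long as this wire. For a backward crossing, apply the same argument to the first rung used.

The pieces thus give an $s,t$-walk of the current scheme of no greater length. By Lemma 2, the image of the next route is a shortest augmenting path. These images have increasing lengths, all greater than $h+2$. Consequently $f$, followed by the $K$ routes, is a run with $K+1$ stages.

It remains to count. We have $c=K/k$ and $N\le2c/(h\gamma)+1$. By (9), layers 1 and $h+1$ together contain at most
$$2(q'+1)c(N+1)+KN(\gamma+2)+O(K)\le(\tfrac12+\varepsilon)K^2/h+O(K)$$
nodes. There are $O(N)=O(K/h+1)$ bundles. Each has $O(hw^2)$ arcs, and $O(hw)$ nodes in the other layers. The stated bounds follow. ∎

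For long networks, a direct construction gives the best constant.

**Lemma 5.** *Let $k,w$ be positive integers, $K=kw^2$, and $\ell>k(K+1)+1$. Some layered unit-capacity network of length $\ell$ has a run with more than $K$ stages and at most*
$$\ell\bigl\lceil\sqrt{(1+1/k)K}\,\bigr\rceil+CK^{3/2}$$
*nodes, where $C$ depends only on $k$.*

*Proof.* Put $z_i=1+(i-1)(K+1)$ for $i=1,\dots,k+1$. Take $w^2$ rails from $s$ to $t$. For $1\le i\le k$ and $1\le\kappa\le w^2$, put $\nu=(i-1)w^2+\kappa$. Add a new path $X_\nu$ from $s$ to the node of rail $\kappa$ in layer $z_i+\nu$. Add a new path $Y_\nu$ from the node of that rail in layer $z_i$ to $t$.

In layers $2,\dots,z_{k+1}-1$, compress the following families separately, regarding $\kappa$ as a pair: the rails, the interiors of the $X_\nu$ with a given $i$, and the interiors of the $Y_\nu$ with a given $i$. In layers $z_{k+1}+1,\dots,\ell-2$, compress all $K+w^2$ remaining paths together. This gives the stated number of nodes.

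Saturate the rails. Let $P_\nu$ follow $X_\nu$, descend $\nu$ arcs of its rail, and follow $Y_\nu$. These paths are arc-disjoint, and $P_\nu$ has length $\ell+2\nu$.

After augmenting along $P_1,\dots,P_{\nu-1}$, consider any augmenting path. It starts in the $X$-paths. It leaves them for the last time by the final arc of some $X_{\nu'}$ with $\nu'\ge\nu$, arriving in a layer $z_i+\nu'$. It cannot climb the rails to layer $z_{i+1}$, since all rail arcs entering that layer remain saturated. So it must leave the rails in a layer at most $z_i$, and it uses at least $\nu$ reverse arcs.

Thus $P_\nu$ is shortest. The rail flow followed by $P_1,\dots,P_K$ is therefore a run. ∎

Let $F(n,\ell)$ be the largest number of stages over all runs on layered unit-capacity networks of length $\ell$ with at most $n$ nodes.

**Theorem 3.** *1) For all $3\le\ell<n$, the number $F(n,\ell)$ lies within absolute constant factors of*
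$$\Phi=\min\{\sqrt{\ell n},\ n^{2/3},\ n^2/\ell^2\}.$$
*If only networks with at most $p$ arcs are allowed, where $p\ge\ell$, the same holds with $\min\{\Phi,\sqrt p,\ p/\ell\}$ in place of $\Phi$.*

*2) If $n\to\infty$ and $3\le\ell=o(n^{1/3})$, then $F(n,\ell)\sim\sqrt{2(\ell-2)n}$.*

*3) If $\ell/n^{2/3}\to\infty$ and $\ell=o(n)$, then $F(n,\ell)\sim n^2/\ell^2$.*

*Proof.* The upper bounds follow from (1), (2), Theorem 1, and $K\le m\le p/\ell$.

For 1), let $K$ be the integer part of a small absolute constant times the minimum in question. If $K\ge1$, Lemma 4 with $\varepsilon=1/2$ gives at most $n$ nodes and, when required, at most $p$ arcs. If $K=0$, a single path suffices.

For 2), apply Lemma 4 with $K=\lfloor\sqrt{hn/(\frac12+2\varepsilon)}\rfloor$. The term $(K+h)\sqrt K$ is $O((hn)^{3/4})=o(n)$, so the network has at most $n$ nodes for large $n$. Let $\varepsilon$ tend to zero.

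For 3), fix $k>2$ and choose $w$ so that $K=kw^2\sim(1-2/k)n^2/\ell^2$. Then $K\to\infty$, $K=o(\ell)$ and $K^{3/2}=o(n)$. For large $n$, Lemma 5 applies and gives at most $n$ nodes. Let $k$ tend to infinity. ∎

*Remark.* For $h=1$ the network of Lemma 4 is simple. Take two copies with common $s,t$, and in one of them subdivide the arcs at $s$ not saturated by $f$. Its routes then have even lengths, while those of the other copy have odd lengths. This gives more than $2K$ stages on at most $(1+2\varepsilon+o(1))K^2$ nodes. So the constant in Karzanov's bound $2\sqrt n$ cannot be lowered, although the one in $2\sqrt p$ can.

**References**

[1] A. V. Karzanov, On finding a maximum flow in a network with special structure and some applications, in: *Matematicheskie Voprosy Upravleniya Proizvodstvom*, Issue 5, Moscow State Univ. Press, 1973, 81–94 (in Russian).

[2] E. A. Dinitz, Algorithm for solution of a problem of maximum flow in a network with power estimation, *Soviet Math. Dokl.* 11 (1970), 1277–1280.

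[3] J. E. Hopcroft and R. M. Karp, An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs, *SIAM J. Comput.* 2 (1973), 225–231.

[4] S. Even and R. E. Tarjan, Network flow and testing graph connectivity, *SIAM J. Comput.* 4 (1975), 507–518.

[5] A. V. Karzanov, An exact estimate of an algorithm for finding a maximum flow, applied to the problem "on representatives", in: *Voprosy Kibernetiki*, Moscow, 1973, 66–70 (in Russian).

[6] F. Hegerfeld and S. Kratsch, On adaptive algorithms for maximum matching, arXiv:1904.11244, 2019.

[7] M. Plotkin, Binary codes with specified minimum distance, *IRE Trans. Inform. Theory* 6 (1960), 445–450.

[8] J. L. Gross and T. W. Tucker, *Topological Graph Theory*, Wiley, 1987.
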